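# THE BROWDER–MINTY THEOREM FOR HEMICONTINUOUS ACCRETIVE MAPS IN SEPARABLE BANACH SPACES, WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real Banach space and let $A:E\to E$ be hemicontinuous and accretive. It is proved that $A$ is $m$-accretive if $E$ is separable, reflexive or smooth. The same holds in every $E$ if the accretivity inequality is satisfied by all values of the duality map. No boundedness of $A$, even local, is assumed. In each of these cases, a generalized $\Phi$-strongly accretive $A$ is a bijection. A counterexample on $C([0,1]^{\omega_1})$ shows that hemicontinuity and accretivity alone do not suffice. Applications are given to evolution equations and to fixed points of demicontinuous maps on closed convex sets.

*Key words and phrases.* Accretive map, hemicontinuity, $m$-accretivity, generalized $\Phi$-strongly accretive map, Browder–Minty theorem.

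## 1. INTRODUCTION

Let $E$ be a real Banach space with normalized duality map $J$. A map $A:D(A)\subset E\to E$ is *accretive* if, for all $x,y\in D(A)$,

$$\langle Ax-Ay,j\rangle\ge0\quad\text{for some }j\in J(x-y).\tag{1.1}$$

We call $A$ *totally accretive* if the inequality holds for every $j\in J(x-y)$. The two notions agree in smooth spaces. An accretive map is *$m$-accretive* if $I+\lambda A$ is onto $E$ for every $\lambda>0$. It is *generalized $\Phi$-strongly accretive* if the $0$ in (1.1) can be replaced by $\Phi(\|x-y\|)$, where $\Phi:[0,\infty)\to[0,\infty)$ is strictly increasing and $\Phi(0)=0$. When $\Phi(t)=kt^2$, it is *$k$-strongly accretive*.

A map is *demicontinuous* if $x_n\to x$ implies $Ax_n\rightharpoonup Ax$. A map on an open set is *hemicontinuous* if $A(x+te)\rightharpoonup Ax$ as $t\downarrow0$, for every point $x$ of the set and every $e\in E$.

Chidume, Romanus and Nnyaba [5] approximate the zero of a bounded generalized $\Phi$-strongly monotone map $A:E\to E^*$ on a uniformly convex and uniformly smooth space. They present their result as the counterpart of a theorem on accretive-type maps in arbitrary normed spaces ([5, Theorem 1.1]; see also [4]). Both theorems take the existence of a zero for granted. On the monotone side, hemicontinuity is enough to justify this, by the following classical result.

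**Theorem BM** (Browder [2], Minty [20]). *If $E$ is reflexive, every hemicontinuous, monotone and coercive map $A:E\to E^*$ is surjective.*

The comparison made in [5] thus leads to the following problem.

- Let $A:E\to E$ be hemicontinuous and generalized $\Phi$-strongly accretive. Must the equation $Au=0$ have a solution? Is every hemicontinuous accretive map on $E$ $m$-accretive?

The classical answers restrict the norm or strengthen the continuity.

**Theorem BK** (Browder [3], Kato [15]; see also [11]). *If $E^*$ is uniformly convex, every hemicontinuous accretive map $A:E\to E$ is $m$-accretive.*

**Theorem M** (Martin [18]). *In any Banach space $E$, every continuous accretive map $A:E\to E$ is $m$-accretive.*

Martin [19] and Deimling [8] extended Theorem M to continuous maps on closed sets. Kobayashi's tangential criterion [17] covers maps that are norm continuous along lines. Fitzgibbon [10] treated weakly continuous maps on reflexive spaces. Morales [21] and Bothe [1] obtained set-valued versions under continuity assumptions in the norm topology. Veselý [25] showed that an accretive map on a separable space is norm continuous outside a set of first category, but the zero being sought may lie in that set.

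The usual proofs compare two approximate solutions of $u'+Au=0$, and this requires pairing an error in $A$ with a value of $J$. In Theorem BK the functionals are controlled in norm, and in Theorem M the errors are. For a hemicontinuous map and a general norm, neither factor is controlled in norm. Moreover, $A$ need not be locally bounded.

In this paper we show that both questions have an affirmative answer in every separable space and every reflexive space, whatever the norm. For totally accretive maps the answer is affirmative in all Banach spaces (Theorem 3.1). Without one of these hypotheses, both answers can be negative, already in a space of density $\aleph_1$ (Theorem 3.5).

The proof has three parts.

1. A construction modelled on those of James [12] and Simons [24] shows that $A$ is demicontinuous on each set where it is bounded.
2. A minimax argument, in the spirit of Debrunner and Flor [7], produces a convex function that behaves like the distance to the missing zero. Ekeland's principle is then used to show that it is the distance to a point of $E$.
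3. A category argument disposes of the points near which $A$ is unbounded.

## 2. PRELIMINARIES

Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$. If $g:E\to\mathbb R$ is convex and $1$-Lipschitz, then

$$g'(x;w):=\inf_{t>0}\frac{g(x+tw)-g(x)}{t}=\max_{j\in\partial g(x)}\langle w,j\rangle .$$

This derivative is upper semicontinuous in $x$. In $w$ it is sublinear, $1$-Lipschitz and weakly lower semicontinuous. When $g$ is the norm, we write $[x,w]$ for $g'(x;w)$ and

$$S(x):=\partial g(x)=\{j\in E^*:\|j\|\le1,\ \langle x,j\rangle=\|x\|\}.$$

Thus $Jx=\|x\|S(x)$, and $S(tx)=S(x)$ for $t>0$.

A map $B$ is $k$-strongly accretive exactly when $[x-y,Bx-By]\ge k\|x-y\|$ on its domain. The case $k=0$ is accretivity. For such a map,

$$(1+\lambda k)\|x-y\|\le\|x-y+\lambda(Bx-By)\|\qquad(\lambda\ge0).\tag{2.1}$$

In particular, for $x,y\in D(B)$ and $\lambda\ge0$,

$$x+\lambda Bx=y\quad\Longrightarrow\quad\|Bx\|+k\|x-y\|\le\|By\|.\tag{2.2}$$

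**Definition 2.1.** A map $B$ is *boundedly demicontinuous* if $Bx_n\rightharpoonup Bx$ whenever $x_n\to x$ in $D(B)$ and $\{Bx_n\}$ is bounded.

For such a map, $x\mapsto\|Bx\|$ is lower semicontinuous.

**Lemma 2.2** (Ekeland [9]). *Let $D\subset E$ be closed and let $h:D\to\mathbb R$ be lower semicontinuous and bounded below. For $y\in D$ and $\eta>0$ there is $z\in D$ such that $h(z)+\eta\|z-y\|\le h(y)$ and*

$$h(x)\ge h(z)-\eta\|x-z\|\qquad(x\in D).$$

A point $z$ with the last property will be called *$\eta$-stationary* for $h$ on $D$.

**Lemma 2.3** (see, e.g., Phelps [22]). *The norm of a reflexive space is Fréchet differentiable on a dense set. If $e$ is a point of Fréchet differentiability, $w_n\to e$ and $j_n\in S(w_n)$, then $\{j_n\}$ converges in norm to the unique element of $S(e)$.*

The next three lemmas use standard arguments, which we include.

**Lemma 2.4.** *Let $C\subset E$ be convex and let $b\in E^{**}$ lie in its weak\* closure. Given $v_1,\dots,v_q\in E$, $f\in E^*$ and $\varepsilon>0$, there is $c\in C$ such that*

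$$|\langle c-b,f\rangle|<\varepsilon,\qquad\|v_i+c\|<\|v_i+b\|+\varepsilon\quad(1\le i\le q).$$

*Proof.* Put $r_i=\|v_i+b\|$ and $\beta=\langle b,f\rangle$. If no such $c$ exists, the convex set

$$\{(v_1+c,\dots,v_q+c,\langle c,f\rangle):c\in C\}$$

misses $\prod_iU(0,r_i+\varepsilon)\times(\beta-\varepsilon,\beta+\varepsilon)$. Separation gives a nonzero $(f_1,\dots,f_q,a)$ with

$$\sum_i\langle v_i+c,f_i\rangle+a\langle c,f\rangle\ge\sum_i(r_i+\varepsilon)\|f_i\|+a\beta+|a|\varepsilon\qquad(c\in C).$$

This persists for $c=b$. There the left side is at most $\sum_ir_i\|f_i\|+a\beta$, a contradiction. $\square$

**Lemma 2.5.** *Let $B$ be accretive and boundedly demicontinuous on a closed set $Q$. Then $(I+\lambda B)(Q)$ is closed for every $\lambda>0$. For every $y\in Q$, the set $\{\lambda\ge0:y\in(I+\lambda B)(Q)\}$ is closed.*

*Proof.* Suppose $x_n+\lambda Bx_n\to y$. By (2.1), $\{x_n\}$ converges to some $x\in Q$. Then $\{Bx_n\}$ is bounded, so $x+\lambda Bx=y$.

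Next suppose $x_n+\lambda_nBx_n=y\in Q$ and $\lambda_n\to\lambda$. By (2.2), $\|Bx_n\|\le\|By\|$. By (2.1), $\|x_n-x_m\|\le|\lambda_n-\lambda_m|\,\|By\|$. Hence $x_n\to x\in Q$, and again $x+\lambda Bx=y$. $\square$

**Lemma 2.6.** *Let $K$ be nonempty and closed. Let $A:K\to E$ be generalized $\Phi$-strongly accretive and boundedly demicontinuous, with $K\subset(I+A)(K)$. Then $A$ has exactly one zero. For every $u_0\in K$, the sequence defined by $u_{n+1}+Au_{n+1}=u_n$ converges strongly to it.*

*Proof.* Put $d_n=\|u_n-u_{n-1}\|=\|Au_n\|$ for $n\ge1$. Pair the identity

$$(u_{n+1}-u_n)+(Au_{n+1}-Au_n)=u_n-u_{n-1}$$

with a suitable element of $J(u_{n+1}-u_n)$. This gives $d_{n+1}^2+\Phi(d_{n+1})\le d_nd_{n+1}$. So $\{d_n\}$ is nonincreasing and $\Phi(d_n)\to0$, whence $d_n\to0$.

Given $\varepsilon>0$, choose $N$ with $d_N<\min\{\varepsilon,\Phi(\varepsilon)/(4\varepsilon)\}$. Suppose there is a first $m>N$ with $\|u_m-u_N\|\ge\varepsilon$. Then $\|u_m-u_N\|\le2\varepsilon$, and

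$$\Phi(\varepsilon)\le2\varepsilon\|Au_m-Au_N\|\le4\varepsilon d_N<\Phi(\varepsilon).$$

This is impossible, so $\{u_n\}$ is Cauchy. Its limit is a zero because $Au_n\to0$. Uniqueness is immediate. $\square$

The two remaining lemmas carry the new ideas. The first requires no continuity.

**Lemma 2.7.** *Let $D\ne\emptyset$ and let $B:D\to E$ be $k$-strongly accretive, $k>0$. There is a convex $1$-Lipschitz function $g:E\to[0,\infty)$ such that*

$$g(x)+g(y)\ge\|x-y\|\qquad(x,y\in E),\tag{2.3}$$

$$g(x+\lambda Bx)\ge\Big(1+\frac{k\lambda}{2}\Big)g(x)\qquad(x\in D,\ \lambda\ge0).\tag{2.4}$$

*In particular, $g(x)\le2\|Bx\|/k$ on $D$.*

*Proof.* Let $F=\{x_1,\dots,x_n\}\subset D$ and put

$$c_{il}=[x_i-x_l,Bx_i]-\frac k2\|x_i-x_l\|.$$

Since $[-x,w]=[x,-w]$, sublinearity gives

$$c_{il}+c_{li}\ge[x_i-x_l,Bx_i-Bx_l]-k\|x_i-x_l\|\ge0.$$

Thus $\sum_{i,l}p_ic_{il}p_l\ge0$ for every probability vector $p$. By von Neumann's minimax theorem, some probability vector $q$ satisfies $\sum_lc_{il}q_l\ge0$ for all $i$.

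Define $g_F(x)=\sum_lq_l\|x-x_l\|$. This function is convex, nonnegative and $1$-Lipschitz, and it satisfies (2.3). The choice of $q$ says that $g_F'(x;Bx)\ge\frac k2g_F(x)$ for $x\in F$. Hence (2.4) holds for $g_F$ at the points of $F$.

Fix $x_0\in D$. Whenever $x_0\in F$,

$$0\le g_F(x)\le\frac2k\|Bx_0\|+\|x-x_0\|\qquad(x\in E).$$

By Tychonoff's theorem, the net $\{g_F\}$, directed by inclusion, has a pointwise convergent subnet. Its limit has all the required properties. $\square$

**Lemma 2.8.** *Let $\{b_n\}\subset E$ be bounded and not weakly null, let $x_n\to0$, and let $Y$ be a separable subspace of $E$. There are $e\in E$ and $\theta>0$ such that:*

(i) *all elements of $S(e)$ have the same restriction to $Y$;*

(ii) *$\limsup_n\langle b_n,j_n\rangle\ge\theta$ for every $t>0$ and every choice of $j_n\in S(te-x_n)$.*

*Proof.* **Step 1: Parameters.** We may rescale $\{b_n\}$ and pass to subsequences. So assume that $\|b_n\|\le1$ and $\langle b_n,f_0\rangle\ge2\theta>0$ for all $n$, where $\|f_0\|=1$.

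Choose positive integers $N_m$ such that the numbers $\eta_m=1/N_m$ satisfy $\sum_{m\ge1}\eta_m\le\theta/4$. In particular $\eta_m\le1/8$. Put

$$\rho_1=1,\quad\rho_{m+1}=\rho_m\eta_m^3,\qquad\theta_0=2\theta,\quad\theta_m=\theta_{m-1}-4\eta_m.$$

Then $\theta_m\ge\theta$. After passing to a further subsequence, $\|x_n\|\le\rho_{2n+1}/n$.

Let $b\in E^{**}$ be a weak\* cluster point of $\{b_n\}$. Put $p_{2n}=b_n$. Let $\{p_{2n-1}\}$ list a countable dense subset of the unit ball of $Y$, with each element repeated infinitely often.

**Step 2: Construction.** Starting with $e_0=0$ and $f_0$, we construct $e_m\in E$ and $f_m\in E^*$, with $\|f_m\|\le1$, such that

$$\langle e_m,f_m\rangle\ge\|e_m\|-\rho_{m+1}\eta_{m+1},\qquad\langle b,f_m\rangle\ge\theta_m.\tag{2.5}$$

Suppose this has been done for $m-1$. Write $\rho,\eta,N,p$ for $\rho_m,\eta_m,N_m,p_m$, and put $\varepsilon=\rho_{m+1}\eta_{m+1}/2$. The function

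$$\varphi(\tau)=\|e_{m-1}+\rho b+\tau\rho\eta^2p\|$$

is $\rho\eta^2$-Lipschitz. Its second differences at $1,\dots,N$ therefore have sum at most $2\rho\eta^2$. Choose $i\in\{1,\dots,N\}$ with

$$\varphi(i+1)+\varphi(i-1)-2\varphi(i)\le2\rho\eta^3=2\rho_{m+1}.$$

Put $v=e_{m-1}+i\rho\eta^2p$. Since $\|v-e_{m-1}\|\le\rho\eta$, the induction hypothesis gives $\langle v,f_{m-1}\rangle\ge\|v\|-3\rho\eta$. As $\varepsilon\le\rho\eta$, we obtain

$$\varphi(i)-\varepsilon\ge\langle v+\rho b,f_{m-1}\rangle-\rho\eta\ge\|v\|+\rho\theta_m.\tag{2.6}$$

Choose $f_m$ in the dual unit ball with $\langle v+\rho b,f_m\rangle>\varphi(i)-\varepsilon$. By (2.6), $\langle b,f_m\rangle\ge\theta_m$.

Lemma 2.4 provides $c_m\in\operatorname{conv}\{b_n:n\ge m\}$ such that $e_m:=v+\rho c_m$ satisfies

$$\langle e_m,f_m\rangle>\varphi(i)-\varepsilon,\qquad\|e_m+l\rho\eta^2p\|<\varphi(i+l)+\varepsilon\quad(l=-1,0,1).$$

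These inequalities give (2.5). Together with (2.6) and $4\varepsilon\le\rho_{m+1}$, they also give

$$\|e_m-\rho_mc_m\|-\|e_m\|\le-\rho_m\theta,\tag{2.7}$$

$$\|e_m+\rho_m\eta_m^2p_m\|+\|e_m-\rho_m\eta_m^2p_m\|-2\|e_m\|\le3\rho_{m+1}.\tag{2.8}$$

**Step 3: The limit.** We have $\|e_m-e_{m-1}\|\le\frac98\rho_m$ and $\rho_{m+1}\le\rho_m/512$. Hence $e_m\to e$ for some $e\in E$, and $\|e-e_m\|\le2\rho_{m+1}$.

Let $S_m$ be the union of the sets $S(w)$ over $\|w-e\|\le\rho_{m+1}$. If $j\in S(w)$ for such a $w$, then for every $y\in E$,

$$\langle y,j\rangle\le\|w+y\|-\|w\|\le\|e_m+y\|-\|e_m\|+6\rho_{m+1}.$$

Take $y=-\rho_mc_m$, and then $y=\pm\rho_m\eta_m^2p_m$. By (2.7) and (2.8),

$$\langle c_m,j\rangle\ge\theta-6\eta_m^3,\qquad|\langle p_m,j-j'\rangle|\le15\eta_m\qquad(j,j'\in S_m).\tag{2.9}$$

Since $S(e)\subset S_m$ for all $m$, the second inequality for odd $m$ proves (i).

To prove (ii), fix $j\in S(e)$. The first inequality in (2.9) shows that $\limsup_n\langle b_n,j\rangle\ge\theta$. For $n\ge1/t$ we have $j_n\in S(e-x_n/t)\subset S_{2n}$. So $|\langle b_n,j_n-j\rangle|\le15\eta_{2n}\to0$, and (ii) follows. $\square$

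## 3. MAIN RESULTS

We say that an accretive map $A$ in $E$ satisfies **condition (H)** if at least one of the following holds:

(a) $E$ is separable;

(b) $E$ is reflexive;

(c) $A$ is totally accretive, as is automatic when $E$ is smooth.

**Theorem 3.1.** *Let $E$ be a real Banach space and let $A:E\to E$ be a hemicontinuous accretive map satisfying* (H). *Then $A$ is $m$-accretive.*

*If, in addition, $A$ is generalized $\Phi$-strongly accretive, then $A$ is a bijection of $E$. In that case, for all $f,u_0\in E$, the sequence*

$$u_{n+1}=(I+A)^{-1}(u_n+f),\qquad n\ge0,$$

*converges strongly to the solution of $Au=f$.*

We derive this from the next three theorems. The first is an accretive counterpart of Kato's theorem [13] on monotone maps.

**Theorem 3.2.** *Let $\Omega\subset E$ be open and let $A:\Omega\to E$ be a hemicontinuous accretive map satisfying* (H). *Then $A$ is boundedly demicontinuous.*

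*Proof.* Suppose not. Then there are $x\in\Omega$ and $x_n\to0$ such that $b_n=A(x+x_n)-Ax$ is bounded and not weakly null.

In case (a), take $e$ and $\theta$ from Lemma 2.8 with $Y=E$. Then $S(e)$ is a singleton. In case (c), use the same lemma with $Y=\{0\}$.

In case (b), pass to a subsequence with $b_n\rightharpoonup b\ne0$. Choose a point $e$ of Fréchet differentiability of the norm with $\|e-b\|<\|b\|/2$, and write $S(e)=\{j\}$. Then $\theta:=\langle b,j\rangle\ge\|e\|-\|e-b\|>0$. By Lemma 2.3, conclusion (ii) of Lemma 2.8 holds here too.

For small $t>0$ put $a_t=A(x+te)-Ax$. Accretivity gives $j_n\in S(te-x_n)$ with $\langle a_t-b_n,j_n\rangle\ge0$. In all three cases, therefore,

$$\theta\le\limsup_n\langle a_t,j_n\rangle\le\limsup_n\,[te-x_n,a_t]\le[e,a_t].$$

So the weak\* compact sets $Z_t=\{j\in S(e):\langle a_t,j\rangle\ge\theta\}$ are nonempty.

In cases (a) and (b) they all equal $S(e)$. In case (c), $\langle a_t,j\rangle$ is nondecreasing in $t$ for each $j\in S(e)$, so they are nested. Thus one functional $j$ satisfies $\langle a_t,j\rangle\ge\theta$ for all small $t$. This contradicts $a_t\rightharpoonup0$. $\square$

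Let $B:D\to E$ and $z\in D$. We say that **condition (T)** holds at $z$ if there are $x_n\in D$ and $t_n,\lambda_n\ge0$ such that

$$0<s_n:=t_n+\lambda_n\to0,\qquad x_n+\lambda_nBx_n=z-t_nBz+o(s_n).\tag{3.1}$$

With $\lambda_n=0$ this is the subtangential condition used in [8, 19]. With $t_n=0$ it is the condition of [17]. We shall need the mixed form.

**Theorem 3.3.** *Let $D$ be a closed subset of a real Banach space $E$. Let $B:D\to E$ be demicontinuous and $k$-strongly accretive, $k>0$, with bounded range. Let $x_0\in D$ and $r>4\|Bx_0\|/k$. If* (T) *holds at every point of $D\cap U(x_0,r)$, then $B$ has a zero.*

*Proof.* Let $M$ bound $\|Bx\|$ on $D$, and put $D_0=D\cap U(x_0,r)$. Take $g$ from Lemma 2.7. For $z\in D$ and $j\in E^*$ define

$$\kappa(z)=\frac k2g(z),\qquad m(z)=\min_{f\in\partial g(z)}\langle Bz,f\rangle=-g'(z;-Bz),\qquad h_j=g-\langle\cdot,j\rangle.$$

By (2.4),

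$$g'(z;Bz)\ge\kappa(z)\qquad(z\in D).\tag{3.2}$$

This bounds the largest value of $\langle Bz,f\rangle$ over $\partial g(z)$ from below. The main task is to obtain the same bound for the smallest value, $m(z)$.

**Step 1: An estimate at stationary points.** Let $z\in D_0$ and take sequences as in (3.1). Then $\|x_n-z\|\le Ms_n+o(s_n)$, so $Bx_n\rightharpoonup Bz$. Hence, for each fixed $j\in E^*$,

$$\langle x_n-z,j\rangle=-s_n\langle Bz,j\rangle+o(s_n).$$

By (2.4) and (3.1),

$$g(x_n)+\lambda_n\kappa(x_n)\le g(z-t_nBz)+o(s_n)=g(z)-t_nm(z)+o(s_n).$$

Combining these relations gives

$$h_j(x_n)-h_j(z)\le s_n\langle Bz,j\rangle-t_nm(z)-\lambda_n\kappa(z)+o(s_n).\tag{3.3}$$

Consequently, if $z\in D_0$ is $\eta$-stationary for $h_j$ on $D$, then

$$\min\{m(z),\kappa(z)\}\le\langle Bz,j\rangle+\eta M.\tag{3.4}$$

**Step 2.** For $c\in\mathbb R$ let $W_c=\{z\in D_0:m(z)<c<\kappa(z)\}$.

**Claim:** *Every $z\in W_c$ is a limit of points $z'\in W_c$ with $g'(z';Bz)<c$.*

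Choose $j\in\partial g(z)$ with $\langle Bz,j\rangle=m(z)$. Then $z$ minimizes $h_j$ on $E$, and (3.3) becomes

$$0\le h_j(x_n)-h_j(z)\le-\lambda_n\big(\kappa(z)-m(z)\big)+o(s_n).$$

It follows that $\lambda_n=o(s_n)$, so $x_n=z-s_nBz+o(s_n)$. It also follows that $h_j(x_n)-h_j(z)\le\eta_n^2s_n$ for some positive numbers $\eta_n\to0$.

By Lemma 2.2 there are points $z_n\in D$, $\eta_n$-stationary for $h_j$, with $\|z_n-x_n\|\le\eta_ns_n$. Thus

$$\frac{z-z_n}{s_n}\to Bz\quad\text{in norm}.\tag{3.5}$$

For large $n$ we have $z_n\in D_0$ and $\kappa(z_n)>c$. By (3.4) at $z_n$ and demicontinuity,

$$\min\{m(z_n),\kappa(z_n)\}\le\langle Bz_n,j\rangle+\eta_nM\longrightarrow m(z)<c.$$

So $z_n\in W_c$ for large $n$. Finally, convexity gives

$$g'(z_n;z-z_n)\le g(z)-g(z_n)\le\langle z-z_n,j\rangle.$$

Dividing by $s_n$ and using (3.5), we get $\limsup_ng'(z_n;Bz)\le m(z)<c$. This proves the claim.

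**Step 3: $m\ge\kappa$ on $D_0$.** Otherwise some $W_c$ contains a point $y_0$. Choose a closed ball $Q_0$ about $y_0$ on which $\kappa>c$. Using the claim and the upper semicontinuity of $g'(\cdot\,;w)$, choose inductively points $y_n\in W_c$ and closed balls $Q_n$ about $y_n$, with positive radii tending to $0$, such that

$$Q_{n+1}\subset Q_n,\qquad g'(x;By_n)<c\quad(x\in Q_{n+1}).$$

The points $y_n$ converge to some $y\in D\cap\bigcap_nQ_n$. Then $g'(y;By_n)<c$ for all $n$, and $By_n\rightharpoonup By$. Weak lower semicontinuity gives $g'(y;By)\le c<\kappa(y)$, contrary to (3.2).

**Step 4: Existence of a zero.** For $\eta>0$, Lemma 2.2 gives a point $z_\eta\in D$ that is $\eta$-stationary for $g$ and satisfies $g(z_\eta)\le g(x_0)$. By (2.3),

$$\|z_\eta-x_0\|\le2g(x_0)\le4\|Bx_0\|/k<r.$$

Step 3 and (3.4) with $j=0$ now give $\kappa(z_\eta)\le\eta M$. By (2.3) again, $z_\eta$ converges as $\eta\to0$ to a point $u\in D_0$ with $g(u)=0$.

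The Lipschitz property and (2.3) force $g=\|\cdot-u\|$. Therefore

$$-\|Bu\|=m(u)\ge\kappa(u)=0,$$

that is, $Bu=0$. $\square$

We next remove the boundedness assumption. Step 1 below is the familiar Caristi–Ekeland argument (compare Ray [23]). Continuation in the resolvent parameter, used in Step 2, is also classical (compare Kirk and Schöneberg [16]).

**Theorem 3.4.** *Let $\Omega$ be an open subset of a real Banach space $E$, and let $A:\Omega\to E$ be accretive and boundedly demicontinuous. Let*

$$B=\alpha A+kI-f,\qquad\alpha,k>0,\quad f\in E.\tag{3.6}$$

*If $x_0\in\Omega$ and $\overline U(x_0,\|Bx_0\|/k)\subset\Omega$, then $B$ has a zero in this ball.*

*Proof.* Let $\mathcal B$ be the family of all maps (3.6). Each is boundedly demicontinuous and $k$-strongly accretive. If $B\in\mathcal B$, then $I+\mu B-y\in\mathcal B$ for all $\mu>0$ and $y\in E$.

Call $y\in\Omega$ *regular* if for every $B\in\mathcal B$ there is $\lambda>0$ with $y\in(I+\lambda B)(\Omega)$. Let $F$ be the closure in $\Omega$ of the set of points that are not regular.

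**Step 1: The conclusion holds if the ball consists of regular points.** The set

$$C=\{x\in\Omega:\|Bx\|+k\|x-x_0\|\le\|Bx_0\|\}$$

is a nonempty closed subset of the ball. Let $y\in C$ be $(k/2)$-stationary for $\|B\,\cdot\|$ on $C$. By regularity, $x+\lambda Bx=y$ for some $x\in\Omega$ and $\lambda>0$. By (2.2), $x\in C$ and $\|Bx\|\le\|By\|-k\|x-y\|$. Stationarity forces $x=y$, so $By=0$.

**Step 2.** Let $B\in\mathcal B$ and $z\in\Omega$. By (2.1), any solution $x\in\Omega$ of

$$x+\lambda Bx=z-tBz,\qquad t,\lambda\ge0,\tag{3.7}$$

satisfies $\|x-z\|\le(t+\lambda)\|Bz\|$.

**Claim:** *For every sufficiently small $\delta>0$, equation (3.7) has a solution $x$, with $0<t+\lambda\le2\delta$, such that either $x\in F$ or $\|Bx\|\le\|Bz\|$.*

Take $\delta$ so small that $Q=\overline U(z,2\delta\|Bz\|)\subset\Omega$. We may suppose that no solution with $0<t\le\delta$ and $0\le\lambda\le\delta$ lies in $F$.

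Fix $t\in(0,\delta]$ and put $y=z-tBz$. Let $\Lambda$ be the set of $\lambda\in[0,\delta]$ for which (3.7) is solvable. All the corresponding solutions lie in $Q$. Thus $0\in\Lambda$, and $\Lambda$ is closed by Lemma 2.5.

Let $\lambda\in\Lambda$, with solution $x$. Since $x\notin F$, some ball about $x$ consists of regular points. Also,

$$\|x+\mu Bx-y\|=|\mu-\lambda|\,\|Bx\|.$$

Step 1 therefore gives a zero of $I+\mu B-y$ for every $\mu>0$ close enough to $\lambda$. So $\Lambda$ is open in $[0,\delta]$, and hence $\delta\in\Lambda$.

We have shown that $z-tBz\in(I+\delta B)(Q)$ for all $t\in(0,\delta]$. By Lemma 2.5, $z=x+\delta Bx$ for some $x\in Q$. By (2.2), $\|Bx\|\le\|Bz\|$. This proves the claim.

**Step 3: $F$ is empty.** Suppose not. Being closed in $\Omega$, the set $F$ is a Baire space. It is the union of the relatively closed sets $\{x\in F:\|Ax\|\le n\}$. So there is an open set $V\subset\Omega$, meeting $F$, such that $A$ is bounded on $F\cap V$.

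The set $V$ contains a point $a$ that is not regular. Choose $r>0$ with $\overline U(a,r)\subset V$. Choose $B_0\in\mathcal B$ with $a\notin(I+\mu B_0)(\Omega)$ for all $\mu>0$. Fix $\mu>0$ with $4\mu\|B_0a\|<r$, and put

$$B_1=I+\mu B_0-a.$$

This map belongs to $\mathcal B$, is $1$-strongly accretive, satisfies $4\|B_1a\|<r$, and has no zero. Define

$$M=\sup\{\|B_1x\|:x\in F\cap\overline U(a,r)\}<\infty,\qquad D=\{x\in\overline U(a,r):\|B_1x\|\le M\}.$$

Then $D$ is closed, $a\in D$, and $B_1$ is bounded and demicontinuous on $D$.

Let $z\in D\cap U(a,r)$. For small $\delta$, the solutions supplied by Step 2 for $B_1$ lie in $U(a,r)$. In either alternative of the claim they lie in $D$. Hence (T) holds at $z$, and Theorem 3.3 gives a zero of $B_1$. This is a contradiction.

All points are therefore regular, and Step 1 completes the proof. $\square$

*Proof of Theorem 3.1.* By Theorem 3.2, $A$ is boundedly demicontinuous. By Theorem 3.4 with $\Omega=E$, the map $\lambda A+I-f$ has a zero for all $\lambda>0$ and $f\in E$. Thus $A$ is $m$-accretive. The remaining assertions follow from Lemma 2.6, applied to $A-f$ with $K=E$. $\square$

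Condition (H) cannot be omitted, even for maps with bounded range. Let $\omega_1$ denote the first uncountable ordinal.

**Theorem 3.5.** *Let $E=C([0,1]^{\omega_1})$ with the supremum norm. There is an accretive map $A:E\to E$ such that:*

(i) *$\|Ax\|\le1$ for all $x\in E$;*

(ii) *the restriction of $A$ to each finite-dimensional subspace is demicontinuous;*

(iii) *$\|x+Ax-\mathbf 1\|\ge1$ for all $x\in E$.*

*In particular, $A$ is hemicontinuous and not $m$-accretive, and the hemicontinuous $1$-strongly accretive map $I+A-\mathbf 1$ has no zero.*

*Proof.* For $\alpha<\omega_1$, let $E_\alpha$ consist of the functions in $E$ that depend only on the coordinates $s_\beta$ with $\beta<\alpha$. Every element of $E$ depends on countably many coordinates, by the Stone–Weierstrass theorem. So $E=\bigcup_\alpha E_\alpha$.

Let $X_0=E_0$, the constants. For $\alpha>0$, let $X_\alpha$ be an algebraic complement of $\bigcup_{\beta<\alpha}E_\beta$ in $E_\alpha$. Then $E$ is the algebraic direct sum of the $X_\alpha$. Denote the corresponding linear projections by $P_\alpha$.

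Put $\sigma(\tau)=\sin2\pi\tau$ for $0\le\tau\le1$ and $\sigma(\tau)=0$ for $\tau>1$. For $\tau\in[0,1]$ define

$$\sigma_0(\tau)=0,\qquad\sigma_c(\tau)=\sigma\big((1+c)\tau/c\big)\quad(c>0).$$

For $c>0$, the function $\sigma_c$ takes both values $1$ and $-1$. For fixed $\tau$, the function $c\mapsto\sigma_c(\tau)$ is continuous on $[0,\infty)$.

Given $x\in E$, choose $\alpha_1<\dots<\alpha_n$ including every $\alpha$ with $P_\alpha x\ne0$. Put $c_i=\|P_{\alpha_i}x\|$, $a_0=0$, and

$$a_i(s)=\big(1-|\sigma_{c_i}(s_{\alpha_i})|\big)a_{i-1}(s)+\sigma_{c_i}(s_{\alpha_i}),\qquad Ax:=a_n.$$

An index with $c_i=0$ changes nothing, so $A$ is well defined. By induction $|a_i|\le1$, which gives (i).

On a finite-dimensional subspace, one list of indices serves for all $x$, and each $c_i$ is continuous in $x$. Hence $(Ax)(s)$ is continuous in $x$ for each $s$. A bounded, pointwise convergent sequence in $E$ with limit in $E$ converges weakly. This gives (ii).

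Let $x\ne0$, and let $\alpha$ be the largest index with $P_\alpha x\ne0$. Given $w\in E_\alpha$, choose a point $s$ and a sign $\epsilon$ with $\epsilon w(s)=\|w\|$. Since $w$ does not depend on $s_\alpha$, we may also arrange that $\sigma_{\|P_\alpha x\|}(s_\alpha)=\epsilon$. Then $(Ax)(s)=\epsilon$. Thus $j=\epsilon\delta_s$ satisfies

$$j\in S(w),\qquad\langle Ax,j\rangle=1.\tag{3.8}$$

Now let $x\ne y$, and let $\alpha$ be the largest index at which either has a nonzero component. By symmetry we may assume $P_\alpha x\ne0$. Apply (3.8) with $w=x-y$. It gives $j\in S(x-y)$ with $\langle Ax-Ay,j\rangle\ge1-\|Ay\|\ge0$. So $A$ is accretive.

Finally, for $x\ne0$, (3.8) with $w=x-\mathbf 1$ gives $\|x+Ax-\mathbf 1\|\ge\|x-\mathbf 1\|+1$. Since $A0=0$, (iii) also holds at $x=0$. $\square$

**EXAMPLE.** The maps covered by Theorem 3.1 need be neither locally bounded nor norm continuous along lines.

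(a) On $c_0$ put

$$(Px)_n=n^2\Big(x_n-\frac12\|x\|-\frac1n\Big)_+.$$

Testing at a coordinate where $|x_n-y_n|$ is largest shows that $P$ is accretive. Near each $x\ne0$, and along each line through $0$, only finitely many coordinates of $P$ can be nonzero. So $P$ is continuous along lines. However, $\|P(4e_n/n)\|=n$ for the unit vectors $e_n$.

(b) On $\ell_2$, let $Ry$ be the unique maximizer of $\langle w,y\rangle-\frac12\sum_n4^{-n}w_n^2$ over $\|w\|\le1$. Adding the maximality inequalities for two points shows that $R$ is monotone. Weak compactness and uniqueness show that it is demicontinuous. We have $R0=0$. For $y=(2^{-n}t)_n$ with $t\ne0$, an interior maximizer would have $w_n=2^nt$, so $\|Ry\|=1$.

On the separable space $c_0\times\ell_2$ with the maximum norm, the map $(x,y)\mapsto(Px,Ry)$ is hemicontinuous and accretive, and it has both defects.

**Corollary 3.6** (invariance of domain). *Let $\Omega\subset E$ be open and let $A:\Omega\to E$ be hemicontinuous and $k$-strongly accretive, $k>0$, with $E$ separable, reflexive or smooth. If $\overline U(x_0,r)\subset\Omega$, then $A(\overline U(x_0,r))\supset\overline U(Ax_0,kr)$.*

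*Proof.* Apply Theorems 3.2 and 3.4 to $A-kI$. $\square$

**Corollary 3.7.** *A hemicontinuous accretive map $A:E\to E$ on a real Banach space is totally accretive if and only if it is boundedly demicontinuous. Both properties hold if $E$ is separable or reflexive.*

*Proof.* In view of Theorem 3.2, it suffices to show that bounded demicontinuity implies total accretivity. By Theorem 3.4, $x_\lambda=(I+\lambda A)^{-1}x$ exists for all $x$ and $\lambda>0$. By (2.2), $\|Ax_\lambda\|\le\|Ax\|$. Hence $x_\lambda\to x$ and $Ax_\lambda\rightharpoonup Ax$ as $\lambda\downarrow0$. For every $j\in S(x-y)$, (2.1) gives

$$\lambda\langle Ax_\lambda-Ay_\lambda,j\rangle=\|x-y\|-\langle x_\lambda-y_\lambda,j\rangle\ge0.$$

Divide by $\lambda$ and let $\lambda\downarrow0$. $\square$

## 4. APPLICATION TO EVOLUTION EQUATIONS AND FIXED POINT PROBLEMS

We first solve the differential equation associated with $A$. The following special case of the generation theorem is needed.

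**Lemma 4.1** (Crandall and Liggett [6]). *If $A:E\to E$ is $m$-accretive and $x\in E$, then*

$$u_n(t)=(I+n^{-1}A)^{-\lceil nt\rceil}x$$

*converges in norm as $n\to\infty$, for every $t\ge0$.*

**Theorem 4.2.** *Let $A:E\to E$ be a hemicontinuous accretive map satisfying* (H). *For every $x\in E$, the problem*

$$u'(t)+Au(t)=0\quad(t\ge0),\qquad u(0)=x,$$

*has exactly one weakly continuously differentiable solution. This solution is Lipschitz with constant $\|Ax\|$.*

*Proof.* By Theorem 3.1 and Lemma 4.1, $u(t)=\lim_nu_n(t)$ exists. By (2.2), $\|Au_n(t)\|\le\|Ax\|$. Theorem 3.2 therefore gives $Au_n(t)\rightharpoonup Au(t)$ and $\|Au(t)\|\le\|Ax\|$. We also have

$$u_n(t)=x-\int_0^{\lceil nt\rceil/n}Au_n(s)\,ds.$$

By dominated convergence,

$$\langle u(t)-x,j\rangle=-\int_0^t\langle Au(s),j\rangle\,ds\qquad(j\in E^*).$$

So $u$ is Lipschitz with constant $\|Ax\|$. By Theorem 3.2, $Au(\cdot)$ is weakly continuous, and hence $u$ is a solution.

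Uniqueness follows by Kato's argument [14]. The difference $w$ of two solutions is locally Lipschitz. Suppose $\|w\|$ is differentiable at $t>0$, and let $j\in S(w(t))$. The function $\|w\|-\langle w,j\rangle$ has a minimum at $t$, so $\|w\|'(t)=\langle w'(t),j\rangle$. For the functional $j$ supplied by accretivity, this is at most $0$. Hence $w=0$. $\square$

Theorem 3.3 does not require the domain to have interior points, so it also yields a fixed point theorem. For a closed convex set $K$ and $z\in K$, let $C_K(z)$ be the closure of $\bigcup_{t>0}t(K-z)$. This is a convex cone, and $\operatorname{dist}(z+tw,K)=o(t)$ as $t\downarrow0$ for every $w\in C_K(z)$. A map $T:K\to E$ is *weakly inward* if $Tz-z\in C_K(z)$ for all $z\in K$. Every self-map of $K$ is weakly inward.

**Theorem 4.3.** *Let $K$ be a nonempty closed convex subset of an arbitrary real Banach space $E$. Let $T:K\to E$ be demicontinuous and weakly inward, and suppose that $I-T$ is generalized $\Phi$-strongly accretive. Then $T$ has a unique fixed point. For every $u_0\in K$, the relation*

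$$u_{n+1}=\tfrac12u_n+\tfrac12Tu_{n+1},\qquad n\ge0,$$

*determines a unique sequence in $K$, which converges strongly to that point.*

*Proof.* Put $A=I-T$ and fix $y\in K$. The set $\Lambda=\{\lambda\in[0,1]:y\in(I+\lambda A)(K)\}$ contains $0$, and it is closed by Lemma 2.5.

Let $x+\lambda Ax=y$ with $\lambda\in\Lambda$. Weakly convergent sequences are bounded, so $A$ is bounded on $D=K\cap\overline U(x,r)$ for some $r>0$. For $\mu\ge0$, the map $B=I+\mu A-y$ is $1$-strongly accretive, demicontinuous and bounded on $D$. Moreover,

$$-Bz=(y-z)+\mu(Tz-z)\in C_K(z).$$

So (T) holds, with $\lambda_n=0$, at every $z\in K\cap U(x,r)$. Since $\|Bx\|=|\mu-\lambda|\,\|Ax\|$, Theorem 3.3 gives a zero of $B$ when $\mu$ is close to $\lambda$. Thus $\Lambda$ is open in $[0,1]$, and $1\in\Lambda$.

We have proved that $K\subset(I+A)(K)$. Lemma 2.6 now gives the result. $\square$

**Remark 1.** Theorem 3.1 contains Theorem BK, since a space with uniformly convex dual is reflexive. It also applies to $\ell_1$, $c_0$, $L_1[0,1]$ and $C[0,1]$, under any equivalent norm. Theorem M is contained in Theorem 3.4, whose proof uses no differential equation.

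**Remark 2.** Theorem 4.3 replaces continuity by demicontinuity in Deimling's fixed point theorem for strongly pseudo-contractive maps [8], with no condition on the space. We do not know whether hemicontinuity along segments of $K$ suffices there when $E$ is separable.

**Remark 3.** For hemicontinuous generalized $\Phi$-strongly accretive maps on $E$ satisfying (H), the assumption $A^{-1}(0)\ne\emptyset$ is redundant by Theorem 3.1. Theorem 3.5 shows that it is not redundant in general. The iterations in this paper are implicit. No claim is made about the explicit iteration of [5, Theorem 1.1] under hemicontinuity alone.
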